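# The Large-Budget Frontier of LLM Test-Time Compute under a Shared Token Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

A token allowance usually has to cover many queries and cannot be exceeded. We determine the exact exponential rate at which accuracy can approach its ceiling under such a cap. The optimum is taken over all policies that allocate complete rollouts, stop and vote without seeing labels. We assume a known, compact population of rollout laws with bounded lengths, bounded likelihood ratios and separated best answers.

For any fixed number of queries and any pattern of arrival in waves, the rate is given by an explicit recursion. An index policy attains it to any precision. This policy prices tokens by entropic risk, and the cap determines the risk parameter: it is the optimal rate of the queries still to come. For $T$ queries, the number of tokens needed per unit of log-error is linear in $T$ to first order. The excess is bounded for a batch, of order $\log T$ for a stream, and of order $\sqrt T$ if one stopping rule is used on every query. We find the sharp constants of the last two.

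Finally, we let $T$ grow as the target error $\varepsilon$ shrinks. The hardest query sets the required budget when $T\ll\log(1/\varepsilon)$, and the average query sets it when $T\gg\log(1/\varepsilon)$. We determine the whole transition between these regimes.

## 1 Introduction

Sampling several rollouts and voting makes a language model more accurate (Wang et al., 2023), and stopping once the vote is clear makes it cheaper (Aggarwal et al., 2023). Tokens saved in this way are valuable because another query can use them. A deployer with $T$ queries and $B$ tokens must therefore decide how the queries should share the allowance.

**Prior work pricing one query at a time.** Wang, Zhu and Hu (2026) start from this problem and model it by a bound on the exponential moment $\mathbb E e^{\gamma L}$ of a single query's token cost $L$. The risk parameter $\gamma$ is chosen by the user. They prove that the gap to the accuracy ceiling decays exponentially, at a rate set by the hardest solvable query. Their theory concerns policies that commit to a rollout count and a voting temperature, chosen with knowledge of the query's true accuracy curves. Their deployed algorithm, PRICE, stops sequentially without labels, and they leave its analysis open.

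**A shared cap couples the queries.** Under a hard cap, a query can be missed because its own rollouts mislead, or because other queries have used up the tokens. Asking for more confidence makes the first event rarer and the second more frequent. When the error is small both events are large deviations, so an average-cost constraint cannot stand in for the cap. We ask:

*What is the best accuracy that **any label-free policy** can reach when **all queries draw on one hard token cap**?*

| Line of work | constraint | policies with an optimality guarantee | error rate |
|---|---|---|---|
| PRICE (Wang, Zhu and Hu, 2026) | entropic risk per query | oracle count and temperature | exact |
| PETS (Liu et al., 2026) | total rollouts | counts assigned in one shot | – |
| Thresholding bandits (Locatelli et al., 2016) | total samples | all adaptive policies, binary decisions | up to a constant factor |
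| This paper | total tokens, batch or stream | all label-free policies | exact |

Table 1: Constraints and guarantees. Our results use Assumption 1.

We make three contributions.

First, we find the exact large-budget rate for every pattern of arrival in waves (Theorem 1). The policy that attains it has the priced form of PRICE. Thus the entropic-risk Lagrangian can be derived from the hard cap, with the price and the risk parameter both determined.

Second, we quantify two common restrictions (Theorem 2). Answering each query before the next arrives adds a $\log T$ term to the cost. Using the same stopping rule on all queries adds a $\sqrt T$ term, however well that rule is tuned.

Third, we find the required budget when the number of queries grows with the target accuracy (Theorem 3). The hardest query governs only while few queries share the cap. In a long stream, the rate per query is the harmonic mean of the individual rates.

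## 2 Queries That Share a Token Cap

### 2.1 Rollouts and query types

A rollout $X$ records an answer, a score and any other observed output. It costs $\ell(X)\in\{1,\dots,\ell_{\max}\}$ tokens. A query has a correct answer $a^*$ in a finite set, a visible *tag* in a finite set (for example, a quantized embedding), and a rollout law. Its *type* $\theta$ consists of the tag and the rollout law $P_\theta$.

Queries are i.i.d., and their types have law $\mathcal Q$. Given all types and correct answers, the rollouts are independent with their respective laws $P_\theta$.

**Assumption 1 (Regular, separated population).**

- **(A1)** Each $P_\theta$ has a density $p_\theta$ with respect to a common probability measure $\mu$, and $\log p_\theta$ is bounded. The law $\mathcal Q$ has full support on a set $\Theta$ that is compact in the metric $\mathbf 1\{\text{tags differ}\}+\|\log p_\theta-\log p_{\theta'}\|_\infty$.
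- **(A2)** There are $\Delta>0$ and a locally constant *best answer* $a(\theta)$ such that $\mathbb P(a^*=a(\theta)\mid\theta)\ge\mathbb P(a^*=a\mid\theta)+\Delta$ for all $a\ne a(\theta)$.
- **(A3)** Every type has a *rival*, meaning a type with the same tag and a different best answer.

Let $\mathcal R$ be the compact set of ordered rival pairs $e=(\theta,\theta')$. Rivals have distinct rollout laws. Condition (A3) says that the tag alone never settles a query.

The best answer need not be the most frequent one. For example, (A1) and (A2) hold on a finite rollout alphabet if all probabilities are bounded below and $a^*$ wins a Boltzmann vote, at a tag-dependent temperature, by a margin bounded below.

### 2.2 Label-free policies and their frontier

The $T$ queries arrive in waves of known sizes $m_1,\dots,m_K$. A *batch* is one wave of size $T$. A *stream* is $T$ waves of size one.

**Definition 2.1 (Label-free policy).** When a wave arrives, the policy sees its tags. It repeatedly selects a query of that wave and observes one complete rollout. It closes the wave by answering all its queries, after which the next wave arrives. A rollout may be started only if at least $\ell_{\max}$ of the $B$ tokens remain. Decisions may be randomized and may depend on $\mathcal Q$, on $B$ and on everything observed so far.

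This class contains every stopping rule, voting rule and online price update based on tags and rollouts. Other conventions for the final rollout change $B$ by at most $\ell_{\max}$.

Let $R(B)$ be the supremum of the expected fraction of correct answers. Even a policy that knew the types could not exceed
$$R^\infty:=\mathbb E\,\mathbb P(a^*=a(\theta)\mid\theta).$$
We study the gap $G(B):=R^\infty-R(B)$.

Call an output other than $a(\theta)$ a *mistake*. Given the types, the correct answers are independent of what the policy observes. By (A2), a policy's gap therefore lies between $\Delta$ and $1$ times its expected fraction of mistakes.

## 3 Optimal Allocation under a Shared Cap

### 3.1 Exchange rates between tokens and evidence

Fix $e=(\theta,\theta')\in\mathcal R$ and a type $\theta_0$ with the same tag. For a probability vector $w=(w_0,w_1,w_2)$, let $\rho(w)\ge0$ be the unique solution of
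$$\int p_{\theta_0}^{w_0}\,p_\theta^{w_1}\,p_{\theta'}^{w_2}\,e^{\rho(w)\ell}\,d\mu=1. \tag{1}$$
For $s\in[0,1]$ and a wave size $m$, define
$$\rho_e(s):=\rho(0,1-s,s),\qquad \rho^m_{\theta_0,e}(s):=\rho\Big(1-\frac1m,\frac{1-s}m,\frac sm\Big),\qquad \underline\rho(s):=\min_{e\in\mathcal R}\rho_e(s).$$
With unit costs and $0<s<1$, the ratio $\rho_e(s)/s$ is the Rényi divergence of order $1-s$ of $P_\theta$ from $P_{\theta'}$.

Finally, for $\gamma\in(0,\infty]$, set
$$\Phi_m(\gamma):=\min_{\theta_0,\,e}\ \max_{s\in[0,1]}\ \min\big\{(1-s)\gamma,\ \rho^m_{\theta_0,e}(s),\ \rho_e(s)\big\}. \tag{2}$$
The entry $(1-s)\gamma$ is omitted when $\gamma=\infty$. Compactness gives attainment, and the strict Hölder inequality at $s=1/2$ gives $\Phi_m(\gamma)>0$.

### 3.2 The large-budget law

**Theorem 1 (Exact rate under a shared cap).** *Let Assumption 1 hold and fix the wave sizes. Put $r_{K+1}=\infty$ and $r_k=\Phi_{m_k}(r_{k+1})$ for $k=K,\dots,1$. Then*
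$$\lim_{B\to\infty}-\frac1B\log G(B)=r_1.$$
*For each small $\delta>0$, Algorithm 1 in Appendix A makes at most $C_\delta(1+B)^Ke^{-(r_1-\delta)B}$ mistakes in expectation, for every cap $B$ and every fixed sequence of types.*

The rate thus depends on $\mathcal Q$ only through its support, and it is also the minimax rate over that support.

The three entries of (2) correspond to three uses of the tokens in the most likely failure. Some are spent on the whole wave while it makes unusually slow progress, at rate $\rho^m_{\theta_0,e}$. Some are then spent on the least-sampled query, whose rollouts turn ambiguous, at rate $\rho_e$. The rest are left to later waves, at rate $\gamma$.

**The cap determines the risk parameter.** Suppose wave $k$ starts with $B_k$ tokens and spends $L$ of them. By Theorem 1, the later waves then lose
$$\lambda e^{\gamma L},\qquad\text{where}\quad \gamma=r_{k+1},\quad\lambda=e^{-\gamma B_k}, \tag{3}$$
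up to subexponential factors. This is the priced cost in the Lagrangian of Wang, Zhu and Hu (2026). Algorithm 1 closes the wave as soon as the doubt about each of its answers falls below (3).

Write $r_T^{\rm batch}=\Phi_T(\infty)$, and let $r_T^{\rm stream}$ be the $T$-th iterate of $\Phi_1$ at $\infty$. The batch rate is often a single Rényi divergence, of order $T/(T+1)$.

**Proposition 1 (Closed form for a batch).** *Under Assumption 1, $r^{\rm batch}_T\ge\underline\rho\big(\tfrac1{T+1}\big)$. Equality holds if some pair attaining $\underline\rho\big(\tfrac1{T+1}\big)$ satisfies $\rho_e(s)=\rho_e(1-s)$ for all $s$.*

### 3.3 What early answers and a fixed price cost

The quantity $1/r$ is the number of tokens needed per unit of log-error. For $e=(\theta,\theta')$, put $Y=\log(p_\theta/p_{\theta'})$ and define
$$c_e:=\frac{\mathbb E_\theta\ell}{\mathbb E_\theta Y},\qquad d_e:=\frac{\mathrm{Var}_\theta(\ell-c_eY)}{2\,\mathbb E_\theta Y},\qquad c_{\max}:=\max_e c_e,\qquad d:=\max_{e:\,c_e=c_{\max}}d_e.$$
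Here $d>0$, because $\ell-c_eY$ has mean zero and is positive on the non-null event $\{Y<0\}$.

A *static* policy is a stream policy that runs the same single-query rule independently on every query, cutting it off only when the cap requires. The rule may depend on $B$ and $T$. Any stopping rule with a frozen price and risk parameter is static. Let $r_T^{\rm static}$ be the limit superior of $-\frac1B\log(\text{gap})$ for the best static policies.

**Theorem 2 (Batch, stream and static costs).** *Under Assumption 1, the large-budget rates satisfy, as $T\to\infty$,*
$$\begin{aligned}
1/r_T^{\rm batch}&=c_{\max}T+\Theta(1),\\
1/r_T^{\rm stream}&=c_{\max}T+(1+o(1))\,\frac d{c_{\max}}\log T,\\
1/r_T^{\rm static}&=c_{\max}T+(2+o(1))\sqrt{dT}.
\end{aligned}$$

So for large $T$, no frozen pair $(\gamma,\lambda)$ attains the stream rate. By (3), the risk parameter of Algorithm 1 rises along the stream. With $n$ queries still to come, it is asymptotic to $1/(c_{\max}n)$.

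### 3.4 From the hardest query to the average query

Theorems 1 and 2 send the budget to infinity first. We now let the number of queries grow at the same time.

Define the cost of a type by $c(\theta):=\max\{c_{(\theta,\theta')}:\theta'\text{ a rival of }\theta\}$. This function is continuous, with maximum $c_{\max}$ and mean $\bar c:=\mathbb E\,c(\theta)$. Its upper Cramér transform is
$$I(x):=\sup_{\eta\ge0}\big\{\eta x-\log\mathbb E e^{\eta c(\theta)}\big\}.$$
For $0<\kappa<\infty$, let
$$\Psi^{\rm batch}(\kappa):=\sup_x\ x\,\big(1-\kappa I(x)\big)_+,\qquad
\Psi^{\rm stream}(\kappa):=\sup_{x(\cdot)}\int_0^1x(u)\Big(1-\kappa\int_0^uI(x(v))\,dv\Big)_+du.$$
The suprema are over numbers, respectively step functions, with values in $[\bar c,c_{\max}]$. In both cases set $\Psi(0):=c_{\max}$ and $\Psi(\infty):=\bar c$. Both functions are continuous and nonincreasing on $[0,\infty]$ (Appendix B.5).

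**Theorem 3 (Growing numbers of queries).** *Let Assumption 1 hold, and let $B^*(T,\zeta)$ be the smallest cap with $G(B)\le e^{-\zeta}$. If $T,\zeta\to\infty$ with $T/\zeta\to\kappa\in[0,\infty]$, then*
$$\frac{B^*(T,\zeta)}{T\zeta}\longrightarrow\Psi^{\rm batch}(\kappa)\ \text{ for a batch},\qquad \frac{B^*(T,\zeta)}{T\zeta}\longrightarrow\Psi^{\rm stream}(\kappa)\ \text{ for a stream}.$$

For $T\ll\zeta$, a workload made entirely of hard queries is more likely than the target error, so the budget must cover it. For $T\gg\zeta$ it need not. A per-query budget $b=B/T$ then gives the gap $e^{-(1+o(1))b/\bar c}$, and $1/\bar c$ is the harmonic mean of the rates $1/c(\theta)$. The saving $c_{\max}/\bar c$ can be arbitrarily large when hard queries are rare.

## 4 Example: Binary Self-Consistency

Suppose rollouts have unit cost, there are two answers and one tag, and either answer can be the correct one. Each rollout is correct with an unknown probability in $[p,p']$, where $\frac12<p\le p'<1$.

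Every rival pair can be mapped by a binary channel to the pair of Bernoulli laws with means $p$ and $1-p$. By data processing, this symmetric pair attains $\underline\rho$. Proposition 1 gives
$$r_T^{\rm batch}=-\log\Big(p^{\frac T{T+1}}(1-p)^{\frac1{T+1}}+p^{\frac1{T+1}}(1-p)^{\frac T{T+1}}\Big). \tag{4}$$
This is also the exact minimax exponent of the fixed-budget thresholding bandit with $T$ such arms and threshold $\frac12$.

As $p\downarrow\frac12$, we have $c_{\max}\,\underline\rho(s)\to s(1-s)$ uniformly in $s$. Hence $c_{\max}r_T^{\rm batch}\to T/(T+1)^2$, and $c_{\max}r_T^{\rm stream}\to x_T$, where
$$x_1=\tfrac14,\qquad x_{T+1}=x_T(1-x_T).$$

| $T$ | 1 | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| equal split of the cap | 4 | 4 | 4 | 4 | 4 |
| optimal stream | 4 | 2.67 | 1.78 | 1.44 | 1 |
| optimal batch | 4 | 2.25 | 1.44 | 1.21 | 1 |

Table 2: Tokens per query and per unit of log-error, in units of $c_{\max}$, as $p\downarrow\frac12$.

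## 5 Related Work

**Budgeted test-time compute.** The rollout model, the exchange-rate viewpoint and the priced cost (3) come from Wang, Zhu and Hu (2026). Their constraint and oracle benchmark differ from ours, so Theorem 3 does not contradict their hardest-query law. PETS (Liu et al., 2026) distinguishes batches from streams. It uses a knowledge-gradient heuristic for batches and optimizes one-shot counts for streams. Zhai et al. (2026) and Wan et al. (2026) allocate through a common shadow price.

**Sequential and active testing.** For one query with unit costs, Theorem 1 is the exponent of Chernoff (1952). The cost $c(\theta)$ is that of the sequential tests of Wald (1945) and Chernoff (1959). Lalitha and Javidi (2016) interpolate between these regimes for a single test. A batch is a fixed-budget controlled-sensing problem, for which Nitinawarat et al. (2013) give bounds that need not match with more than two hypotheses. For thresholding bandits, Locatelli et al. (2016) match the exponent up to a constant factor without knowing the gaps. Formula (4) gives the exact constant when a gap bound is known.

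**Related techniques.** The integral in (1) is a cost-tilted form of the affinity of Matusita (1967). At $T=2$, formula (4) equals the zero-rate feedback exponent of the binary symmetric channel (Berlekamp, 1964), and our two-phase lower bound is in the spirit of that work. Splitting a run at the record times of an index follows the prevailing-charge view of the Gittins index (Weber, 1992). Exponential-moment costs also arise from hard limits in buffer overflow (Jelinek, 1968). A $\sqrt T$ versus $\log T$ contrast is familiar from regret in revenue management (Gallego and van Ryzin, 1994; Jasin, 2014), whereas Theorem 2 concerns error exponents.

## 6 Conclusion

Under Assumption 1, we determined the large-budget frontier of label-free voting with a shared hard cap. The cap itself produces entropic-risk pricing, with a risk parameter that changes as the stream runs out. Sharing among enough queries replaces the cost of the hardest query by the average cost.

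The results are asymptotic, and we report no experiments. They do not cover unknown populations, margins that accumulate at zero, or policies that interrupt or branch rollouts.

## A Algorithmic Design

The *transcript* $y$ of a query consists of its tag and its rollouts $X_1,\dots,X_n$. Put $p_\theta(y)=\prod_ip_\theta(X_i)$ if $\theta$ carries that tag, and $p_\theta(y)=0$ otherwise.

By compactness and (A2), for small $\delta$ any two types within distance $\delta$ share their tag and best answer. Fix a finite $\delta$-net of $\Theta$. In this appendix, maxima run over net types with the query's tag.

Let $\hat\theta(y)$ maximize $p_\theta(y)$, and let $M(y)$ be the maximum. The *doubt* is
$$\hat g(y):=\max_{\theta'\text{ rival of }\hat\theta(y)}\frac{p_{\theta'}(y)}{M(y)}.$$

Consider wave $k$, and write $m=m_k$, $r=r_k$ and $\gamma=r_{k+1}$. Put $\beta:=1-r/\gamma$ and
$$S_e:=\{s\in[0,\beta]:\rho_e(s)\ge r\}.$$
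By (2), for each $(\theta_0,e)$ we can fix
$$s(\theta_0,e)\in S_e\quad\text{with}\quad\rho^m_{\theta_0,e}\big(s(\theta_0,e)\big)\ge r. \tag{5}$$
The *index* of a query is
$$U(y):=\frac1{M(y)}\ \max_{e=(\theta,\theta')}\ \min_{s\in S_e}\ p_\theta(y)^{1-s}p_{\theta'}(y)^s.$$

**Algorithm 1 (Shared-cap index policy).** For $k=1,\dots,K$, let $B_k$ be the number of tokens left when wave $k$ arrives, and let $L$ count the tokens spent on it.

1. Let $F:=e^{-\gamma(B_k-L)}$ be the priced cost (3), updated as $L$ grows. In the last wave put $F:=0$.
2. While $B_k-L\ge\ell_{\max}$ and $\max_t\hat g(y_t)>F$, draw a rollout for the query with the largest index $U(y_t)$. Break ties by query number.
3. Answer each query $t$ with $a(\hat\theta(y_t))$.

## B Proofs

### B.1 Preliminaries

Choose $J$ with $|\log p_\theta|\le J/2$ for all $\theta$. In B.2–B.4, constants $C$ may depend on the population, the wave sizes and $\delta$, but not on $B$.

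**Likelihoods.** Let $\mathbb E_\mu$ denote the sum over tag vectors of the expectation when every rollout is drawn from $\mu$. The policy's choices do not involve the types. Hence, for a nonnegative function $f$ of a wave's history up to a bounded stopping time,
$$\mathbb E[f\mid\theta_1,\dots,\theta_m]=\mathbb E_\mu\Big[f\prod_tp_{\theta_t}(y_t)\Big]. \tag{6}$$
Define
$$Z_a(y):=\int_{a(\theta)=a}p_\theta(y)\,d\mathcal Q(\theta),\qquad Z:=\sum_aZ_a,\qquad g:=1-\frac{\max_aZ_a}{Z}.$$
By (6), the types are independent given the history. Any output for query $t$ is then a mistake with conditional probability at least $g(y_t)$.

By (A1), all balls of radius $\delta$ have mass at least some $q_\delta>0$. For small $\delta$ and a transcript with $n$ rollouts, it follows that
$$Z\ge Z_{a(\theta)}\ge q_\delta e^{-\delta n}p_\theta(y),\qquad Zg\ge q_\delta e^{-\delta n}\min\{p_\theta(y),p_{\theta'}(y)\}\quad\text{for }(\theta,\theta')\in\mathcal R. \tag{7}$$

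**Tilted laws.** Let $\nu_w$ be the law whose density is the integrand of (1). Write $D(\nu\|\theta):=\mathrm{KL}(\nu\|P_\theta)/\mathbb E_\nu\ell$ for the divergence per token. Expanding $\mathrm{KL}(\nu\|\nu_w)$ gives
$$w_0D(\nu\|\theta_0)+w_1D(\nu\|\theta)+w_2D(\nu\|\theta')=\rho(w)+\frac{\mathrm{KL}(\nu\|\nu_w)}{\mathbb E_\nu\ell}. \tag{8}$$
So $\rho$ is a minimum of linear functions of $w$, and is concave. It is smooth by the implicit function theorem. With $\nu=\nu_{w^*}$, the left side of (8) is its tangent at $w^*$.

**Supermartingales.** Assign to each query a triple of types and weights $w$ with $\rho(w)\ge r$, and write $p^w:=p_{\theta_0}^{w_0}p_\theta^{w_1}p_{\theta'}^{w_2}$. By (1), under $\mu$-sampling and any policy,
$$e^{rL}\prod_tp^{w_t}(y_t)\quad\text{is a nonnegative supermartingale.} \tag{9}$$

### B.2 Proof of Theorem 1: the upper bound

Consider one wave of Algorithm 1 that starts with $B$ tokens. Write $M_t,\hat g_t,U_t$ for the statistics of query $t$.

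Both $\hat g_t$ and $U_t$ start at $1$ and stay in $(0,1]$. One rollout changes each by a factor of at most $e^J$. For $\hat g_t$, this holds because it is the ratio of the second largest to the largest of the per-answer maximum likelihoods.

Taking $e=(\hat\theta,\theta')$ in the definition of $U$, and using $s\le\beta$, gives
$$\hat g_t^{\,\beta}\le U_t. \tag{10}$$

**Lemma B.1 (Loss at closure).** *When the wave closes, $F+\max_t\hat g_t\le Ce^{-r(B-L)}\max_tU_t$.*

*Proof.* In the last wave, $F=0$, $\beta=1$ and $B-L<\ell_{\max}$, so (10) suffices.

In any other wave, either reason for closing gives $\max_t\hat g_t\le e^{\gamma\ell_{\max}}F$. Conversely, $F\le e^{J+\gamma\ell_{\max}}\max_t\hat g_t$. This is clear if no rollout was drawn, and otherwise it holds because $\max_t\hat g_t>F$ one step earlier.

Both terms are therefore at most $C(\max_t\hat g_t)^\beta F^{1-\beta}$. Now apply (10) and $F^{1-\beta}=e^{-r(B-L)}$. ∎

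Serving the largest index does not keep the indices equal, because misleading rollouts can push one of them far above the rest. The next lemma controls such excursions.

**Lemma B.2 (Index bound).** *When the wave closes,*
$$\mathbb E_\mu\Big[e^{rL}\,\max_tU_t\,\prod_tM_t\Big]\le C(1+B).$$

*Proof.* Fix the tags. Let $N\le B$ be the number of rollouts drawn. After $n$ rollouts, let $\bar U_n$ be the largest index and $t_n$ the first query attaining it. Call $j$ a *record time* if $\bar U_j\le\bar U_i$ for all $i\le j$.

***Step 1: indices are balanced at record times.*** At a record time $j$, every query has $U_t\ge e^{-J}\bar U_j$. Indeed, either it was never served and $U_t=1$, or its index before its last rollout was $\bar U_i\ge\bar U_j$ for some $i<j$. Hence $\bar U_j\le e^J\prod_tU_t^{1/m}$.

Using the exponents $s=s(\theta_0,e)$ of (5),
$$M_tU_t^{1/m}=M_t^{1-1/m}(M_tU_t)^{1/m}\le\sum_{\theta_0,e}p_{\theta_0}(y_t)^{1-1/m}\,p_\theta(y_t)^{(1-s)/m}\,p_{\theta'}(y_t)^{s/m}.$$
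Multiply these bounds over $t$ and expand. By (5), each of the finitely many terms, multiplied by $e^{rL}$, is of the form (9). So for each fixed $j$, with all quantities evaluated at time $j$,
$$\mathbb E_\mu\Big[\mathbf 1\{j\le N\text{ is a record time}\}\ e^{rL}\,\bar U_j\prod_tM_t\Big]\le C. \tag{11}$$

***Step 2: one query is served after the last record time.*** Let $\sigma\le N$ be the last record time. Then $\bar U_n>\bar U_\sigma$ for $\sigma<n\le N$. A query not served since $\sigma$ has index at most $\bar U_\sigma$. By induction, $t_n=t_\sigma$ for $\sigma\le n\le N$.

***Step 3: the final excursion.*** Fix $j$ and condition on a history in which $j\le N$ is a record time. Put $u=t_j$. For each $e$, let $s_e\in S_e$ attain the minimum in the definition of $U_u$ at time $j$. Let $N_j$ be the first $n\ge j$ with $n=N$ or $t_n\ne u$.

Between $j$ and $N_j$ only $u$ is served. Since $\rho_e(s_e)\ge r$, the process
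$$V_n:=e^{rL}\,\Big(\prod_{t\ne u}M_t\Big)\sum_ep_\theta(y_u)^{1-s_e}p_{\theta'}(y_u)^{s_e}$$
is a supermartingale on that interval. By the choice of $s_e$, we have $V_j\le Ce^{rL}\bar U_j\prod_tM_t$ at time $j$.

On $\{\sigma=j\}$, Step 2 gives $N_j=N$ and $\bar U_N=U_u$. The integrand of the lemma is then at most $V_{N_j}$. By optional stopping and (11), the event $\{\sigma=j\}$ contributes at most $C$. Summing over $0\le j\le B$ finishes the proof. ∎

Let $\overline W_k(B)$ be the supremum, over type sequences, of the expected number of mistakes of Algorithm 1 in waves $k,\dots,K$, starting with $B$ tokens. Put $\overline W_{K+1}=0$. We show by backward induction that
$$\overline W_k(B)\le C(1+B)^{K-k+1}e^{-(r_k-\delta)B}.$$

Replacing $\theta_t$ by its net point gives $p_{\theta_t}(y_t)\le e^{\delta n_t}M_t$, where $n_t$ is the number of rollouts of query $t$. If query $t$ is a mistake, that net point is a rival of $\hat\theta(y_t)$, so $p_{\theta_t}(y_t)\le e^{\delta n_t}M_t\hat g_t$. Also $\sum_tn_t\le L$.

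The induction hypothesis gives $\overline W_{k+1}(B-L)\le C(1+B)^{K-k}e^{\delta(B-L)}F$. Therefore (6) yields
$$\overline W_k(B)\le C(1+B)^{K-k}e^{\delta B}\ \mathbb E_\mu\Big[\big(F+\max_t\hat g_t\big)\prod_tM_t\Big].$$
Lemmas B.1 and B.2 complete the induction. Letting $\delta\downarrow0$ shows that $\liminf_B-\frac1B\log G(B)\ge r_1$. ∎

### B.3 Proof of Theorem 1: the lower bound

Let $W_k(B)$ be the infimum of the expected number of mistakes in waves $k,\dots,K$ with $B$ tokens, when types are drawn from $\mathcal Q$. It is nonincreasing in $B$, and $W_k(0)>0$ by (A3). Put $W_{K+1}=0$.

We prove $W_k(B)\ge e^{-r_kB-o(B)}$ by backward induction. Write $m,r,\gamma$ as before.

***Step 1: a split of the budget.*** Let $(\theta_0,e)$ and $s^*$ attain (2). Since $r>0$ and $\rho_e(0)=\rho_e(1)=0$, we have $0<s^*<1$. Let $\nu_1$ and $\nu_2$ be the tilted laws of $\rho^m_{\theta_0,e}(s^*)$ and $\rho_e(s^*)$. By (8), the tangents at $s^*$ to the three entries of (2) are
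$$\begin{aligned}
l_0(s)&=(1-s)\gamma,\\
l_1(s)&=\big(1-\tfrac1m\big)D(\nu_1\|\theta_0)+\tfrac{1-s}mD(\nu_1\|\theta)+\tfrac smD(\nu_1\|\theta'),\\
l_2(s)&=(1-s)D(\nu_2\|\theta)+sD(\nu_2\|\theta').
\end{aligned}$$

No $s\in[0,1]$ has $l_i(s)>r$ for all $i$. Otherwise, a small move from $s^*$ toward $s$ would put every entry of (2) above $r$. The minimax theorem therefore gives a probability vector $(b_0,b_1,b_2)$ with $\sum_ib_il_i(s)\le r$ for $s=0$ and $s=1$. In the last wave we omit $l_0$ and set $b_0=b_0\gamma=0$.

For $\vartheta\in\{\theta,\theta'\}$, define
$$A(\vartheta):=b_1\Big[\big(1-\tfrac1m\big)D(\nu_1\|\theta_0)+\tfrac1mD(\nu_1\|\vartheta)\Big]+b_2D(\nu_2\|\vartheta).$$
The two inequalities read
$$A(\theta)+b_0\gamma\le r,\qquad A(\theta')\le r. \tag{12}$$
Keeping $\nu_1$ fixed, replace $\theta_0$ by whichever of $\theta_0,\theta,\theta'$ minimizes $D(\nu_1\|\cdot)$. This preserves (12).

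***Step 2: an auxiliary experiment.*** Fix any policy. Under a law $\widetilde{\mathbb P}$, give all $m$ queries the tag of $\theta$ and supply rollouts in two phases.

- While $L<b_1B$, draw every rollout from $\nu_1$. Let $v$ be a least-sampled query when this phase ends, or when the wave closes if that is earlier.
- While $b_1B\le L<(b_1+b_2)B$, draw the rollouts of $v$ from $\nu_2$ and all other rollouts from $P_{\theta_0}$.

Stop the experiment when the wave closes or $L\ge(b_1+b_2)B$. Let $\tilde p$ be the product of the densities used. For each query $u$ and $\vartheta\in\{\theta,\theta'\}$, put
$$\Lambda_{u,\vartheta}:=\log\frac{\tilde p}{p_\vartheta(y_u)\prod_{t\ne u}p_{\theta_0}(y_t)}.$$

Each of these $2m$ sums has at most $B$ bounded increments. By Doob's inequality, with probability tending to one they all lie within $B^{2/3}$ of the sums of their conditional means, uniformly over policies. The same holds for the token counts of each query in each phase.

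For $u=v$, the sum of conditional means is
$$(n_1-n_{1,v})\,\mathrm{KL}(\nu_1\|P_{\theta_0})+n_{1,v}\,\mathrm{KL}(\nu_1\|P_\vartheta)+n_{2,v}\,\mathrm{KL}(\nu_2\|P_\vartheta).$$
Here $n_1$ counts all rollouts of the first phase, and $n_{i,v}$ counts those of $v$ in phase $i$. By the choice of $\theta_0$, this expression is nondecreasing in $n_{1,v}$, and $n_{1,v}\le n_1/m$. The token counts give $n_1\mathbb E_{\nu_1}\ell\le b_1B+o(B)$ and $n_{2,v}\mathbb E_{\nu_2}\ell\le b_2B+o(B)$. Hence, with probability tending to one,
$$\Lambda_{v,\vartheta}\le(A(\vartheta)+\delta)B\qquad\text{for both }\vartheta\in\{\theta,\theta'\}. \tag{13}$$

***Step 3: change of measure.*** Let $E$ be the event that the policy draws no further rollout in this wave once the experiment stops. On $E^c$, it leaves at most $b_0B$ tokens to later waves. In the last wave, $E^c$ is empty.

Later queries are independent of this wave. So by (6), the expected number of mistakes is at least
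$$\widetilde{\mathbb E}\Big[\frac{\prod_tZ(y_t)}{\tilde p}\Big(\mathbf 1_E\,g(y_v)+\mathbf 1_{E^c}\,W_{k+1}(b_0B)\Big)\Big].$$
By (7), (12) and (13), for large $B$ this is at least
$$\tfrac12\,q_\delta^m\,e^{-2\delta B}\min\big\{e^{-rB},\ e^{-A(\theta)B}\,W_{k+1}(b_0B)\big\},$$
with the second entry absent in the last wave. By the induction hypothesis and (12), that entry is at least $e^{-rB-o(B)}$. Letting $\delta\downarrow0$ completes the induction. Finally, $G(B)\ge\Delta W_1(B)/T$. ∎

### B.4 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Put $\alpha=1/(T+1)$ and fix $(\theta_0,e)$. At least one of $\theta,\theta'$ is a rival of $\theta_0$. For $\gamma=\infty$, formula (2) is unchanged when they are swapped, so assume that $\theta'$ is one.

Take $s=1-\alpha$. Then $\rho_e(s)=\rho_{(\theta',\theta)}(\alpha)\ge\underline\rho(\alpha)$. The weights of $\rho^T_{\theta_0,e}(s)$ are a convex combination of $(1-\alpha,0,\alpha)$ and $(0,1-\alpha,\alpha)$. By concavity, that entry is also at least $\underline\rho(\alpha)$. This proves the inequality.

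Taking $\theta_0=\theta$ in (2) gives, for every $e$,
$$r_T^{\rm batch}\le\max_s\min\{\rho_e(s/T),\rho_e(s)\}. \tag{14}$$
A symmetric concave $\rho_e$ is nondecreasing on $[0,\frac12]$. Every $s$ satisfies $s/T\le\alpha$ or $1-s\le\alpha$, so the right side of (14) is then at most $\rho_e(\alpha)$. ∎

*Proof of Theorem 2.* Write $c=c_{\max}$. Equation (1) reads $\log\mathbb E_\theta e^{\rho_e(\alpha)\ell-\alpha Y}=0$, and $0\le\rho_e(\alpha)\le J\alpha$. A second-order expansion gives
$$\rho_e(\alpha)=\frac\alpha{c_e}-\frac{d_e}{c_e^3}\alpha^2+O(\alpha^3),\qquad\text{uniformly in }e. \tag{15}$$
By (15) and concavity, all $\rho_e$ increase on a common interval $[0,\alpha_0]$. As $\alpha\downarrow0$, the pairs attaining $\underline\rho(\alpha)$ accumulate only at pairs with $c_e=c$. Hence
$$\frac\alpha{\underline\rho(\alpha)}=c+\frac dc\,\alpha+o(\alpha). \tag{16}$$

***Batch.*** For large $T$, Proposition 1 and (14) give $\underline\rho(\frac1{T+1})\le r_T^{\rm batch}\le\underline\rho(\frac1T)$. By (16),
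$$\frac dc+o(1)\le\frac1{r_T^{\rm batch}}-cT\le c+\frac dc+o(1).$$

***Stream.*** A batch policy can imitate a stream policy, so $r_T^{\rm stream}\le r_T^{\rm batch}\to0$. For large $T$, let $\alpha_T\in(0,\alpha_0)$ solve $\underline\rho(\alpha_T)=(1-\alpha_T)r_T^{\rm stream}$. Then $\alpha_T\to0$.

We claim that $r_{T+1}^{\rm stream}=\underline\rho(\alpha_T)$. Note that $\rho^1_{\theta_0,e}=\rho_e$. The choice $s=\alpha_T$ in (2) attains the claimed value for every $e$. For the pair attaining $\underline\rho(\alpha_T)$, a smaller $s$ lowers $\rho_e(s)$ and a larger $s$ lowers $(1-s)r_T^{\rm stream}$. This proves the claim. Consequently,
$$\frac1{r_{T+1}^{\rm stream}}-\frac1{r_T^{\rm stream}}=\frac{\alpha_T}{\underline\rho(\alpha_T)}=c+\Big(\frac dc+o(1)\Big)\alpha_T.$$
Summing gives $1/r_T^{\rm stream}\sim cT$, and hence $\alpha_T\sim1/T$. Summing again with this estimate gives the logarithmic term.

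***Static policies: achievability.*** Take $T$ large, and put
$$\alpha=\frac c{\sqrt{dT}},\qquad\gamma=\frac{\underline\rho(\alpha)}{1-\alpha},\qquad h=\frac{\gamma B}{1+(T-1)\alpha}.$$
On each query, stop once $\hat g\le F:=e^{\gamma L-h}$, where $L$ is that query's cost, and answer $a(\hat\theta)$.

First ignore the cap. Then $L\le B+\ell_{\max}$. As in Lemma B.1, $\hat g$ and $F$ are within a constant factor of each other at the stop. Also $M\hat g^\alpha\le\sum_ep_\theta(y)^{1-\alpha}p_{\theta'}(y)^\alpha$, with the sum over net pairs. By (6) and (9),
$$\mathbb P(\text{mistake})+\mathbb EF\le Ce^{\delta B}\,\mathbb E_\mu\big[M\hat g^\alpha F^{1-\alpha}\big]\le Ce^{\delta B-(1-\alpha)h}.$$
In particular, $\mathbb Ee^{\gamma L}\le Ce^{\delta B+\alpha h}$. By Markov's inequality and independence, the total demand exceeds $B-\ell_{\max}$ with probability at most
$$Ce^{T\delta B+T\alpha h-\gamma B}=Ce^{T\delta B-(1-\alpha)h}.$$
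Outside this event no query is cut off. Letting $\delta\downarrow0$ and using (16),
$$\frac1{r_T^{\rm static}}\le\frac{1+(T-1)\alpha}{\underline\rho(\alpha)}=cT+(2+o(1))\sqrt{dT}.$$

***Static policies: converse.*** Choose $e$ with $c_e=c$ and $d_e=d$. Fix $\epsilon\in(0,1)$, put $\alpha=(1-\epsilon)c/\sqrt{dT}$, and let $\nu$ be the tilted law of $\rho_e(\alpha)$. By (8), (15) and smoothness,
$$\begin{aligned}
D:=D(\nu\|\theta)&=\rho_e(\alpha)-\alpha\rho_e'(\alpha)=\frac{(1-\epsilon)^2+o(1)}{cT},\\
D':=D(\nu\|\theta')&=\rho_e(\alpha)+(1-\alpha)\rho_e'(\alpha)=\frac1c-\frac{2d\alpha}{c^3}+O(\alpha^2).
\end{aligned}$$
Fix $T\ge3$ so large that $D<D'/(T-1)$, and put $b=B/(T-1)$. Run the single-query rule on the tag of $\theta$ with rollouts from $\nu$, until it stops or has spent at least $b$ tokens. The change of measure of B.3 applies in each of two cases.

- With probability at least $\frac12$, the rule stops before spending $b$. Then the first query is a mistake with probability at least $e^{-D'b-o(B)}$.
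- With probability at least $\frac12$, the rule spends at least $b$. Then a query from $\mathcal Q$ demands at least $b$ tokens with probability at least $e^{-Db-o(B)}$. By independence, the first $T-1$ queries exhaust the cap with probability at least $e^{-DB-o(B)}$. The last query then gets no rollout, and by (A3) it is a mistake with constant probability.

In both cases the rate is at most $D'/(T-1)$. Therefore
$$\frac1{r_T^{\rm static}}\ge\frac{T-1}{D'}=cT+2(1-\epsilon)\sqrt{dT}+O(1).$$
Let $\epsilon\downarrow0$. ∎

### B.5 Proof of Theorem 3

**Continuity of $\Psi$.** On $(0,\infty)$, each $\Psi$ is a bounded supremum of convex nonincreasing functions of $\kappa$. It is therefore continuous and nonincreasing there.

The function $I$ vanishes on $(-\infty,\bar c]$, is positive above $\bar c$, and is finite below $c_{\max}$. Constant choices of $x$ show that $\Psi\ge\bar c$, and that $\Psi(\kappa)\to c_{\max}$ as $\kappa\to0$. In the stream integral, the set where $x>\bar c+\epsilon$ and the integrand is positive has length at most $1/(\kappa I(\bar c+\epsilon))$. Since $\Psi^{\rm batch}\le\Psi^{\rm stream}$, both tend to $\bar c$ as $\kappa\to\infty$.

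The *rule of level $h$* samples one query until $g\le e^{-h}$ and then outputs a maximizer of $Z_a$. Let $L(h)$ be its cost.

**Lemma B.3 (Threshold rule).** *For each $\delta\in(0,1)$ there is $\omega>0$ such that, for all large $h$ and uniformly in $\theta$,*
$$\mathbb E_\theta e^{\omega L(h)}\le e^{\omega(c(\theta)+\delta)h},\qquad\mathbb P_\theta(\text{mistake})\le e^{-(1-\delta)h}.$$

*Proof.* Use an $\epsilon$-net. By (7), after $n$ rollouts,
$$g\le q_\epsilon^{-1}e^{2\epsilon n}\max_{\theta'}\frac{p_{\theta'}(y)}{p_\theta(y)},$$
where $\theta'$ runs over the net rivals of $\theta$. If the rule has not stopped, some such $\theta'$ has
$$\sum_{i\le n}(Y_i-2\epsilon)\le h+\log(1/q_\epsilon),\qquad Y_i=\log\frac{p_\theta(X_i)}{p_{\theta'}(X_i)}.$$

Put $x=c(\theta)+\delta/2$ and $\xi_i=\ell(X_i)-x(Y_i-2\epsilon)$. These variables are bounded, with mean at most $-\frac\delta2\mathbb E_\theta Y+2x\epsilon$. For small $\epsilon$, this mean is negative uniformly over rival pairs. Hence there is $\omega>0$ for which $\mathbb E_\theta e^{\omega\xi_1}$ is uniformly below one. Considering the step before the stop,
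$$e^{\omega L(h)}\le e^{\omega(\ell_{\max}+xh+x\log(1/q_\epsilon))}\sum_{\theta'}\sum_{n\ge0}e^{\omega(\xi_1+\dots+\xi_n)}.$$
The double sum has bounded expectation, which proves the first claim.

With $A=c_{\max}+1+1/\omega$, Markov's inequality gives $\mathbb P_\theta(L(h)>Ah)\le e^{-h}$. On a mistake, $Z_{a(\theta)}\le Ze^{-h}$. Apply (7) with radius $\epsilon'=\delta/(2A)$, and integrate using (6):
$$\mathbb P_\theta\big(\text{mistake},\ L(h)\le Ah\big)\le q_{\epsilon'}^{-1}e^{-(1-\delta/2)h}.$$
This proves the second claim. ∎

**Upper bound on $B^*$.** Fix a small $\delta$ with $1/\delta$ an integer, and use the grid of levels $\{\delta\zeta,2\delta\zeta,\dots,\zeta\}$. Draw every query's rollouts in advance, so that $L_t(h)$ and the output at each level are defined.

Split the queries into $1/\delta$ consecutive blocks of sizes $T_j=\delta T+O(1)$. Let $x_j$ be the average of $c(\theta_t)$ over block $j$, and let $\bar x$ be the overall average. Let $\mathcal G$ be the event that, for every block $j$ and grid level $h$,
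$$\sum_{t\in\text{block }j}L_t(h)\le T_j\,h\,(x_j+2\delta).$$
By Lemma B.3 and $T\to\infty$, uniformly in the types,
$$\mathbb P(\mathcal G^c\mid\text{types})\le\delta^{-2}e^{-\omega\delta^2\zeta\min_jT_j}=o(e^{-\zeta}).$$

If $\kappa=0$ or $\kappa=\infty$, use level $\zeta$ on every query. On $\mathcal G$ this costs at most $T\zeta(\bar x+2\delta)$. For $\kappa=0$, use $\bar x\le c_{\max}$. For $\kappa=\infty$, use $\mathbb P(\bar x>\bar c+\delta)\le e^{-TI(\bar c+\delta)}=o(e^{-\zeta})$.

Now let $0<\kappa<\infty$. Below, the constants in $O(\delta)$ depend only on $c_{\max}$.

*Batch.* Bring all queries to level $\delta\zeta$, then to $2\delta\zeta$, and so on. Return the outputs of the last level completed within the cap. Put $z=(1-\kappa I(\bar x))_+$. On $\mathcal G$, completing the smallest grid level that is at least $z\zeta$ costs at most
$$T\zeta(z+\delta)(\bar x+2\delta)\le T\zeta\big(\Psi^{\rm batch}(\kappa)+O(\delta)\big).$$

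*Stream.* Put $\hat z_0=1$. In block $j$, use the smallest grid level $h_j\ge\hat z_{j-1}\zeta$. After the block, compute
$$\hat x_j=\max\Big\{\bar c,\ \frac{\text{tokens spent in block }j}{T_jh_j}-2\delta\Big\},\qquad\hat z_j=\Big(1-\kappa\delta\sum_{i\le j}I(\hat x_i)\Big)_+.$$
On $\mathcal G$, we have $\hat x_j\le c_{\max}$ and $I(\hat x_j)\le I(x_j)$. Every level used is then at least $z\zeta$, where now $z=(1-\kappa\delta\sum_jI(x_j))_+$. Since $\sum_j(\hat z_{j-1}-\hat z_j)\le1$, the total cost is at most
$$\zeta\sum_jT_j(\hat z_{j-1}+\delta)(\hat x_j+2\delta)\le T\zeta\Big(\delta\sum_j\hat x_j\hat z_j+O(\delta)\Big)\le T\zeta\big(\Psi^{\rm stream}(\kappa)+O(\delta)\big).$$

*Mistakes.* In both cases, take the cap $T\zeta(\Psi(\kappa)+O(\delta))$. On $\mathcal G$, every output comes from a grid level that is at least $z\zeta$, and $z$ depends only on the types. By Lemma B.3 and a union bound over levels, each query is a mistake with probability at most
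$$o(e^{-\zeta})+\delta^{-1}e^{\delta\zeta}\,\mathbb Ee^{-z\zeta}.$$

Chernoff's bound gives $\mathbb P(T_jI(x_j)\ge u)\le e^{-u}$ for $u>0$. Hence $\mathbb E\exp(\min\{\zeta,T_jI(x_j)\})\le1+\zeta$. For the stream,
$$(1-z)\zeta\le\sum_j\min\{\zeta,T_jI(x_j)\}+o(\zeta),$$
so independence of the blocks gives $\mathbb Ee^{-z\zeta}\le e^{-\zeta+o(\zeta)}$. For the batch, apply the same argument to $TI(\bar x)$.

Thus, for every $\kappa$, the gap is eventually at most $e^{-(1-2\delta)\zeta}$. Replace $\zeta$ by $\zeta/(1-2\delta)$, let $\delta\downarrow0$, and use the continuity of $\Psi$.

**Lower bound on $B^*$.** Take a policy with cap $B$ and gap at most $2e^{-\zeta}$. Let $g_t$ and $N_t$ be the value of $g$ and the number of rollouts when query $t$ is answered. By Markov's inequality, all but $T/\zeta$ queries satisfy
$$\mathbb Eg_t\le2\zeta e^{-\zeta}/\Delta. \tag{17}$$

***Step 1: tilt the workload.*** Fix a step function $x(\cdot)$ with values in $[\bar c,c_{\max})$, constant in the batch case. If $\kappa=\infty$ or $\bar c=c_{\max}$, take $x\equiv\bar c$ instead. Each value $x$ is the mean of $c(\theta)$ under a law proportional to $e^{\eta c(\theta)}\,d\mathcal Q$, whose divergence from $\mathcal Q$ is $I(x)$. Under $\widetilde{\mathbb P}$, draw the types independently, with $\theta_t$ from the law for $x(t/T)$.

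Consider the queries $u$ that have arrived when $t$ is answered. Let $H_t$ be the sum of $I(x(u/T))$ over them, and let $\Lambda_t$ be the log-likelihood ratio of their types under $\widetilde{\mathbb P}$ against $\mathbb P$. If $\kappa=\infty$, then $\Lambda_t=H_t=0$. Otherwise $\Lambda_t$ has mean $H_t$ and variance $O(\zeta)$. So $\widetilde{\mathbb P}(\Lambda_t>H_t+\delta\zeta)\to0$, uniformly in $t$.

Since $\mathbb Eg_t=\widetilde{\mathbb E}[g_te^{-\Lambda_t}]$, uniformly over the queries satisfying (17),
$$\widetilde{\mathbb P}\big(g_t\ge e^{-(\zeta-H_t-2\delta\zeta)}\big)\to0. \tag{18}$$

***Step 2: confidence requires rollouts.*** Given $\theta$, let $\theta'$ be a rival minimizing $\mathrm{KL}(P_\theta\|P_{\theta'})$. Call the minimum $k_\theta$, so that $\mathbb E_\theta\ell=c(\theta)k_\theta$. With $P_\theta$-probability tending to one, uniformly in $\theta$, for all $n\le\zeta/k_\theta$,
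$$Z(y)\le e^{\delta\zeta}p_\theta(y),\qquad p_{\theta'}(y)\ge e^{-nk_\theta-\delta\zeta}p_\theta(y).$$
The first bound is Ville's inequality for the martingale $Z/p_\theta$. The second is Kolmogorov's inequality.

Apply (7) with a radius below $\delta\min_\theta k_\theta$. For large $\zeta$, it gives $g\ge e^{-nk_\theta-3\delta\zeta}$ for all these $n$. Together with (18), this shows that $N_tk_{\theta_t}\ge\zeta-H_t-5\delta\zeta$ with $\widetilde{\mathbb P}$-probability tending to one.

***Step 3: add the costs.*** By Wald's identity, the cost $L_t$ of a query satisfying (17) obeys
$$\widetilde{\mathbb E}L_t=\widetilde{\mathbb E}\big[c(\theta_t)N_tk_{\theta_t}\big]\ge x(t/T)\,(\zeta-H_t-5\delta\zeta)_+-o(\zeta).$$
The cap holds on every run, so $B\ge\sum_t\widetilde{\mathbb E}L_t$.

For finite $\kappa$, the ratio $H_t/\zeta$ equals $\kappa I(x)+o(1)$ in a batch, and $\kappa\int_0^{t/T}I(x(v))\,dv+o(1)$ in a stream. For $\kappa=\infty$, it is zero. Divide by $T\zeta$, pass to the limit, let $\delta\downarrow0$, and take the supremum over $x$.

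Excluding the value $c_{\max}$ does not change this supremum. Lowering it slightly does not increase $I$, and changes the factor $x$ by an arbitrarily small amount. Hence $\liminf B^*(T,\zeta)/(T\zeta)\ge\Psi(\kappa)$. ∎
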